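# Equioscillation and the Haar condition for minimax solutions of differential equations

Claude

*Autonomous unpublished manuscript*

Polynomials are used to minimise the largest residual of an analytic two-point boundary value problem with nonsingular linearisation. The Haar condition is shown to hold for all large degrees if certain solutions of the linearised equation have Taylor series at the end points with radii greater than the length of the interval. It fails for infinitely many degrees if one of these radii is smaller. Its usual consequences largely survive this failure. For every large degree at which the optimal residual does not stagnate to exponential accuracy, the best approximation near the solution equioscillates and is strongly unique, and the Osborne–Watson algorithm converges to it locally and quadratically.

## 1. Introduction

Two questions arise when a differential equation is solved by minimising the largest residual of a trial function:

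(i) does the linearised problem satisfy the Haar condition, and

(ii) if it does not, is the best approximation still unique, recognisable by equioscillation, and quickly computable?

Osborne and Watson (1969) proved that the iterates of their algorithm converge under the Haar condition. They then applied it to the Blasius equation, for which the condition was not verified. Later analyses replace it by strong uniqueness (Cromme, 1978; Jittorntrum and Osborne, 1980), but this also has to be assumed. The difficulty is that a differential operator need not map the polynomials to a Haar space.

Existence and convergence of minimax solutions were studied by Henry (1970), Bacopoulos and Kartsatos (1972), and Schmidt and Wiggins (1979). For collocation at the zeros of orthogonal polynomials see Vainikko (1966), and for strong uniqueness see Kroó and Pinkus (2010). We know of no earlier answer to (i) or (ii) for general analytic equations.

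Let $I=[-1,1]$. Write $\|\cdot\|$ and $\|\cdot\|_X$ for the maximum norms on $I$ and on $X\subset I$, and put $\|u\|_m=\max_{k\le m}\|u^{(k)}\|$. Let $J_\pm u=(u,\dots,u^{(m-1)})(\pm1)$, and let $Bu=0$ stand for $m$ independent linear conditions on $(J_-u,J_+u)$. Initial value problems are included. For

$$Lu=\sum_{k=0}^m c_ku^{(k)}=c_m\,(u^{(m)}+Ku),\qquad m\ge1,\tag{1.1}$$

and $p\ge m$, put

$$U_p=\{u:\ u\text{ a real polynomial of degree}<p+m,\ Bu=0\},\qquad V_p=LU_p .$$

Let $\Phi(z)=z+\sqrt{z^2-1}$ map the exterior of $I$ onto $|\Phi|>1$, and let $\Gamma_r$ be the ellipse $|\Phi|=r$. We make the following assumptions.

A1. The $c_k$ are real on $I$ and holomorphic on and inside $\Gamma=\Gamma_\rho$, where $\rho>1$, and $|c_k|\le A$, $|1/c_m|\le A$ there. We may take $c_m>0$ on $I$.

A2. $\|u\|_m\le A\|Lu\|$ whenever $Bu=0$.

A3. Residuals are measured on a closed set $X\subset I$ such that $\|P\|\le\Lambda\|P\|_X$ for all polynomials $P$ of degree at most $2p$.

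A1 and A2 hold for some $\rho$ and $A$ whenever the coefficients are analytic on $I$, $c_m$ has no zero, and the homogeneous problem has only the zero solution. They imply $\dim V_p=p$. In A3 we have $\Lambda=1$ for $X=I$. For $n>2p+1$ equispaced points we may take $\Lambda=C\exp(Cp^2/n)$ with an absolute constant $C$ (Coppersmith and Rivlin, 1992).

The *Haar condition* says that no nonzero member of $V_p$ has $p$ zeros in $I$. A *reference* is a set $Y$ of points $x_0<\dots<x_p$. A $\lambda$-*vector* for $Y$ is a nonzero vector with $\sum\lambda_iv(x_i)=0$ for all $v\in V_p$. When it is unique up to scale, the *reference deviation* of $f$ is

$$h(f,Y)=\Big|\sum\lambda_if(x_i)\Big|\Big/\sum|\lambda_i| .\tag{1.2}$$

We use two results of Bernstein. A polynomial $P$ of degree $k$ satisfies $|P|\le r^k\|P\|$ on and inside $\Gamma_r$. A function holomorphic and bounded by 1 inside $\Gamma_r$ is within $2r^{-k}/(r-1)$ on $I$ of a polynomial of degree $k$.

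Section 2 treats (ii) for linear equations. For a fixed small $\eta>0$, large $p$ and $\Lambda\le e^{\eta p}$, the best approximation equioscillates and is strongly unique, unless $\eta p$ further parameters reduce the optimal residual by only an exponentially small fraction. Section 3 answers (i), apart from a borderline case, and shows that exceptional degrees in (ii) do occur. Section 4 treats nonlinear equations near a nonsingular solution, together with the algorithm. It also shows that infinitely many degrees are unexceptional, and that all large degrees are so for several classes of equations. Section 5 returns to the Blasius equation.

## 2. The linear problem

Kadec (1960) showed that the alternation points of best polynomial approximations follow the Chebyshev distribution along a subsequence of degrees. We use this idea to *produce* an alternation. Near the Chebyshev distribution $V_p$ behaves like a space of polynomials, and an exchange step cannot leave that region unless the optimal residual stagnates.

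Fix $\beta>0$, and put

$$\rho_1=\min(e^{\beta/4},\sqrt\rho),\qquad H=\frac{\sqrt{\rho_1}+1}{\sqrt{\rho_1}-1},\qquad \epsilon=\frac1H\min\Big(\frac\beta8,\frac{\log\rho}4\Big),$$

$$\eta=\min\Big(\frac13,\frac{\epsilon}{H(5+\log\rho)}\Big),\qquad p'=\lceil(1+\eta)p\rceil .$$

In this section the positive constants $c$, $C$, and the meaning of "large", depend only on $m,B,\rho,A,\beta$.

Let $d(z)$ be the distance from $z$ to $\Gamma$, and let $\|g\|_*$ be the supremum of $d^{1/2}|g|$ inside $\Gamma$. The integral $\int_\Gamma|t-z|^{-1/2}|dt|$ is bounded in $z$, so the Cauchy integral $\mathcal C\phi(z)=\frac1{2\pi i}\int_\Gamma\frac{\phi(t)}{t-z}dt$ satisfies

$$\|\mathcal C\phi\|_*\le C\max_\Gamma|\phi| .\tag{2.1}$$

**Lemma 2.1** Let $\omega$ be a monic polynomial of degree $k$ with all its zeros in $I$. Let $u$ be a polynomial with $Bu=0$ and $Lu=c_m\omega g$, where $g$ is holomorphic on and inside $\Gamma$. If $Q$ is the quotient on dividing $u^{(m)}$ by $\omega$, then

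$$\|g-Q\|_*\le C\Big(k^{-1/2}+\frac{\|\omega\|}{\min_\Gamma|\omega|}\Big)\|g\|_* .$$

*Proof* We have $Q=\mathcal C(u^{(m)}/\omega)$, and so $g-Q=\mathcal C(Ku/\omega)$.

Let $z\in\Gamma$, let $\xi$ be the nearest point of $I$, and put $t=\xi+\tau(z-\xi)$, $0\le\tau\le1$. For every $x\in I$,

$$|t-x|^2\le|z-x|^2-(1-\tau^2)|z-\xi|^2\le(1-c(1-\tau))|z-x|^2 .$$

Hence $|\omega(t)|\le e^{-ck(1-\tau)}|\omega(z)|$. Also $d(t)\ge c(1-\tau)$ by convexity. Gronwall's inequality for $u^{(m)}+Ku=\omega g$ on this segment gives

$$|Ku(z)|\le C\|u\|_m+C\int|\omega g|\,|dt|\le C\|u\|_m+Ck^{-1/2}|\omega(z)|\,\|g\|_* .$$

By A2, $\|u\|_m\le C\|\omega\|\,\|g\|_*$. Now apply (2.1). ∎

For a set $Y$ of $k$ distinct points of $I$, put

$$\omega_Y(z)=\prod_{x\in Y}(z-x),\qquad s(Y)=12k^22^{-k}\sum_{x\in Y}\frac1{|\omega_Y'(x)|}.$$

**Lemma 2.2** If $k$ is large, then $s=s(Y)\ge1$, and for $r=\rho_1$ and $r=\rho$,

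$$s^{1/H-1}\le(2/r)^k|\omega_Y(z)|\le s^{H-1},\qquad z\in\Gamma_r .$$

*Proof* The ellipse $\Gamma_{1+1/k}$ is at distance at least $1/(4k^2)$ from $I$. On it we have $|\Phi|^k\le3$, and partial fractions give $1/|\omega_Y|\le2^ks/3$. Therefore

$$\log\big(s\,|\omega_Y|\,(2/|\Phi|)^k\big)$$

is nonnegative outside this ellipse. It is harmonic there, and its value at infinity is $\log s$. If $1+1/k\le\sqrt{\rho_1}$, Harnack's inequality places its values on $\Gamma_r$ between $H^{-1}\log s$ and $H\log s$. ∎

**Definition** A set of $p$ or $p+1$ points is *regular* if $s\le e^{\epsilon p}$. A reference is *nearly regular* if it is obtained from a regular set by adding at most one point and deleting at most one point.

**Lemma 2.3** Let $p$ be large, let $Y$ be a nearly regular reference, and put $\omega=\omega_Y$.

(i) For $i\ne j$, $V_p$ contains a function

$$v_{ij}(x)=\frac{g_{ij}(x)\,\omega(x)}{(x-x_i)(x-x_j)},\qquad c\le g_{ij}\le C\text{ on }I.$$

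(ii) Interpolation from $V_p$ at any $p$ points of $Y$ is uniquely solvable. The $\lambda$-vector is unique up to scale, and may be written $\lambda_i=\theta_i/\omega'(x_i)$ with $c\le\theta_i\le C$. In particular its signs alternate.

(iii) If $q\ge p$ and $w\in V_q$, then $h(w,Y)\le Cp^2\rho^{q-p}s(Y)^{-1/H}\|w\|$.

*Proof* Let $Z$ consist of $p-1$ or $p$ points of $Y$. Adding or deleting a zero in $I$ changes the modulus of a polynomial on $\Gamma_{\rho_1}$ and $\Gamma$ by a bounded factor. Lemma 2.2 and the maximum principle therefore give

$$\|\omega_Z\|/\min_\Gamma|\omega_Z|\le C(\rho_1/\rho)^pe^{\epsilon Hp}\le C\rho^{-p/4}.$$

So Lemma 2.1, applied with $\omega_Z$, gives

$$\|g-Q\|_*\le Cp^{-1/2}\|Q\|_* .\tag{2.2}$$

(i) Take $Z=Y\setminus\{x_i,x_j\}$. There is a nonzero $u\in U_p$ with $Lu=0$ on $Z$. Its quotient $Q$ is constant, and is nonzero by (2.2) and A2. Scale so that $Q=1$. Then $\frac12\le g\le\frac32$ on $I$, and we take $g_{ij}=c_mg$.

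(ii) For fixed $j$, the $v_{ij}$ are nonzero multiples of a Lagrange basis for $Y\setminus\{x_j\}$. This proves the first two assertions. Applying $\lambda$ to $v_{0i}$ gives

$$\lambda_i\,\omega'(x_i)\,g_{0i}(x_i)=\lambda_0\,\omega'(x_0)\,g_{0i}(x_0),$$

which proves the formula.

(iii) Let $w=Lu$, and let $v\in V_p$ interpolate $w$ on $Z=Y\setminus\{x_0\}$. Write $w-v=c_m\omega_Zg$. Members of $U_p$ have zero quotient with respect to $\omega_Z$, so here $Q=\mathcal C(u^{(m)}/\omega_Z)$. By (2.1), (2.2), A2 and Bernstein's inequality,

$$\Big|\sum\lambda_iw(x_i)\Big|=\theta_0c_m(x_0)|g(x_0)|\le C\|Q\|_*\le C\rho^q\|w\|/\min_\Gamma|\omega| .$$

Also $\sum|\lambda_i|\ge c\,2^ps(Y)/p^2$. The lower bound of Lemma 2.2 completes the proof. ∎

For $f\in C(X)$ put $E_p(f)=\min_{v\in V_p}\|f-v\|_X$.

**Lemma 2.4** Let $p$ be large and $\Lambda\le e^{\eta p}$. Then

$$\|w\|\le2\Lambda\|w\|_X,\qquad w\in V_{p'} .\tag{2.3}$$

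If a reference $Y\subset X$ is nearly regular but not regular, then

$$h(f,Y)\le E_{p'}(f)+e^{-3\eta p}E_p(f),\qquad f\in C(X).\tag{2.4}$$

*Proof* For $w\in V_{p'}$ we have $|w|\le C\rho^{p'}\|w\|$ on $\Gamma$. Thus $w$ is within $C\rho^{-p/2}\|w\|$ of a polynomial of degree $2p$. Since $\Lambda\le\rho^{p/4}$, A3 gives (2.3).

Now let $w$ be the difference of best approximations to $f$ from $V_{p'}$ and $V_p$. Then $\|w\|\le4\Lambda E_p(f)$ and $h(f,Y)\le E_{p'}(f)+h(w,Y)$. By Lemma 2.3(iii) and the choice of $\eta$,

$$h(w,Y)\le Cp^2\rho^{\eta p}e^{-\epsilon p/H}\Lambda E_p(f)\le Cp^2e^{-4\eta p}E_p(f).\qquad∎$$

**Theorem 2.1** Assume A1–A3, with $p$ large and $\Lambda\le e^{\eta p}$. Let $f\in C(X)$ satisfy $E_p(f)>0$ and

$$E_{p'}(f)\le(1-e^{-2\eta p})E_p(f).\tag{2.5}$$

Then $f$ has a unique best approximation $v^*$ from $V_p$ on $X$. The residual $f-v^*$ takes the values $\pm E_p(f)$ alternately at $p+1$ points of $X$, and

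$$\|f-v^*-Lu\|_X\ge E_p(f)+e^{-\beta p}\|u\|_m,\qquad u\in U_p .\tag{2.6}$$

*Proof* Let $w$ be a best approximation to $f$ from $V_{p'}$, and put $f_t=w+t(f-w)$, $0\le t\le1$. Then

$$E_{p'}(f_t)=tE_{p'}(f),\qquad E_p(f_t)\ge E_p(f)-(1-t)E_{p'}(f).$$

The last expression is positive and at least $tE_p(f)$. So every $f_t$ satisfies (2.5).

(a) *A starting reference.* Choose a set $Z$ of $p$ points of $X$ which maximises the modulus of the Vandermonde determinant. Its Lagrange polynomials $\ell_i$ are bounded by 1 on $X$, and hence by $\Lambda$ on $I$. Their leading coefficients are therefore at most $2^{p-2}\Lambda$ in modulus. Thus $s(Z)\le3p^3\Lambda$, and $Z$ is regular.

Let $v\in V_p$ interpolate $f_0$ on $Z$. Choose $x\in X$ with $|f_0(x)-v(x)|\ge E_p(f_0)$, and put $Y=Z\cup\{x\}$. For $x_i\in Z$ we have $|\omega_Y'(x)/\omega_Y'(x_i)|=|\ell_i(x)|\le1$. Lemma 2.3(ii) gives

$$h(f_0,Y)\ge cE_p(f_0)/p .\tag{2.7}$$

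Since $E_{p'}(f_0)=0$, (2.4) shows that $Y$ is regular.

(b) *An exchange.* The regular references in $X$ form a compact set, which is nonempty by (a). Let $h_t$ be the maximum of $h(f_t,Y)$ over this set. It is continuous in $t$, and $h_t\le E_p(f_t)$.

Suppose that $h_t<E_p(f_t)$, and let $Y$ attain the maximum. There is $v\in V_p$ such that $f_t-v$ takes the values $\pm h_t$ alternately on $Y$. At some point of $X$ this residual has modulus greater than $h_t$. Exchange this point for one point of $Y$ in the usual way, preserving the alternation of signs.

The new reference $Y'$ is nearly regular, so its $\lambda$-vector alternates strictly, and $h(f_t,Y')>h_t$. Hence $Y'$ is not regular. By (2.4), for each $t$,

$$\text{either}\quad\frac{h_t}{E_p(f_t)}=1\quad\text{or}\quad\frac{h_t}{E_p(f_t)}\le\frac{E_{p'}(f_t)}{E_p(f_t)}+e^{-3\eta p}.$$

The right side of the second alternative is at most $1-e^{-2\eta p}+e^{-3\eta p}<1$. At $t=0$ that alternative is excluded by (2.7). By continuity, $h_1=E_p(f)$.

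(c) *Strong uniqueness.* Let $Y$ be regular with $h(f,Y)=E_p(f)$, and let $v^*$ be any best approximation. Scale $\lambda$ so that $\sum|\lambda_i|=1$ and $\sum\lambda_if(x_i)>0$. Then (1.2) forces $(f-v^*)(x_i)=E_p(f)\operatorname{sign}\lambda_i$, which is the alternation. For $v\in V_p$, the relation $\sum\lambda_iv(x_i)=0$ gives

$$\|f-v^*-v\|_X\ge E_p(f)+\min_i|\lambda_i|\,\|v\|_Y .$$

Put $T=\max_{\Gamma_{\rho_1}}|\omega_Y|\cdot\sum_i1/|\omega_Y'(x_i)|$. By Lemma 2.2,

$$T\le\rho_1^{p+1}e^{\epsilon Hp}\le Ce^{3\beta p/8}.$$

Lemma 2.3(ii) and Cauchy's estimate give $\min|\lambda_i|\ge c/T$. Expanding $v$ in the basis $v_{0i}$ gives $\|v\|\le CT\|v\|_Y$. With A2, these prove (2.6), and hence uniqueness. ∎

**Corollary** Let $X=I$, and let $f\in C(I)$ belong to no $V_p$. Then the conclusions of Theorem 2.1 hold for infinitely many $p$.

*Proof* The union of the $V_p$ is dense in $C(I)$, so $E_p(f)\to0$. Since $\prod_p(1-e^{-2\eta p})>0$, (2.5) cannot fail for all large $p$. ∎

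## 3. The Haar condition

In this section $L$ is fixed, and constants may depend on it.

**Definition** Let $S_+$ be the space of solutions of $L\phi=0$ such that $J_+\phi=J_+u$ for some smooth $u$ with $Bu=0$. Let $R_+\le\infty$ be the least radius of convergence of their Taylor series at $+1$. Define $S_-$ and $R_-$ in the same way at $-1$.

For a second order Dirichlet problem, $S_\pm$ consists of the solutions vanishing at $\pm1$. For an initial value problem at $-1$, $S_-=\{0\}$ and $S_+$ contains all solutions.

In every case $S_-+S_+$ is the whole solution space. To see this, identify Cauchy data with solutions. The conditions $Bu=0$ then define an $m$-dimensional space of pairs $(\phi^-,\phi^+)\in S_-\times S_+$, and $\phi^+-\phi^-$ vanishes only for the zero pair, by A2.

**Lemma 3.1** If $\min(R_-,R_+)>2$ and $p$ is large, no nonzero member of $V_p$ has $p$ zeros in $I$, even counting multiplicity.

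*Proof* Take $2<a<\min(R_-,R_+)$, and put $D_\pm=\{z:|z\mp1|<a\}$ and $\Omega=D_+\cap D_-$. All solutions of $L\phi=0$ are holomorphic on $\overline\Omega$. The coefficients of $K$ are ratios of Wronskian-type determinants, so they are meromorphic there. Choose $a$ so that no pole lies on $\partial\Omega$, and let $q$ be a polynomial which clears the poles and has no other zeros.

Put $\theta=2/a$. If $z\notin D_+$ and $x\in I$, then $|z-x|\ge x+1+(a-2)$, and so

$$|-1-x|\le\theta|z-x| .\tag{3.1}$$

Let $\omega$ be monic of degree $p$ with its zeros in $I$. By (3.1) and its mirror image,

$$\|\omega\|\le\theta^p|\omega(z)|,\qquad z\notin D_+\cup D_- .\tag{3.2}$$

Suppose that $u\in U_p$ and that $g=(u^{(m)}+Ku)/\omega$ has no pole on $I$. Let $d$ now be the distance to $\partial\Omega$, and put $G=\sup_\Omega d^{1/2}|qg|$. Let $\phi^\pm\in S_\pm$ have the same Cauchy data as $u$ at $\pm1$. By A2,

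$$|(\phi^\pm)^{(m)}|\le CG\|\omega\|\quad\text{on }\overline D_\pm .\tag{3.3}$$

The function $g$ is the sum of its principal parts and its Cauchy integral $g_0$ over $\partial\Omega$. We estimate these separately.

(a) On the left arc of $\partial\Omega$, which lies on $\partial D_+$, write

$$g=\frac{u^{(m)}}\omega-\frac{(\phi^-)^{(m)}}\omega+\frac{K(u-\phi^-)}\omega .\tag{3.4}$$

On the right arc use $\phi^+$, and argue symmetrically. The first term has zero Cauchy integral over the whole of $\partial\Omega$, because $\deg u^{(m)}<p$.

The second term is holomorphic on the crescent $\overline D_-\setminus D_+$. Its integral may therefore be moved to the outer arc of that crescent. There it is $O(\theta^pG)$, by (3.2) and (3.3).

For the third term, join $-1$ to a point $z$ of the left arc by the segment $t=-1+\tau(z+1)$. By (3.1) and convexity,

$$|t-x|\le\big(1-(1-\theta)(1-\tau)\big)|z-x|\quad(x\in I),\qquad d(t)\ge c(1-\tau).$$

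Avoid the poles by detours on circles of small fixed radius. The poles lie inside $\Omega$, so on these detours $|\omega(t)|\le e^{-cp}|\omega(z)|$. Since $u-\phi^-$ has zero Cauchy data at $-1$, Gronwall's inequality gives

$$|K(u-\phi^-)(z)|\le CGp^{-1/2}|\omega(z)| .$$

All the arcs of integration lie outside $\Omega$, so the argument for (2.1) yields $d^{1/2}|g_0|\le CGp^{-1/2}$.

(b) Let $\zeta$ be a pole, and let $e$ be the unit vector from the nearest point of $I$ towards $\zeta$. Then $\operatorname{Re}(e/(\zeta-x))\ge c$ for $x\in I$. So near $\zeta$, $\log|\omega|$ increases at rate at least $cp$ in every direction close to $e$.

Surround $\zeta$ by a small thin rhombus, independent of $p$ and $\omega$, whose long diagonal has direction $e$. Let $\phi$ solve $L\phi=0$ with the Cauchy data of $u$ at the rear vertex. Integration along the sides gives $|K(u-\phi)|\le CG|\omega|/p$. Thus

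$$g=(u-\phi)^{(m)}/\omega+O(G/p)$$

on the boundary of the rhombus, and the first term is holomorphic inside. The coefficients of the principal part at $\zeta$ are therefore $O(G/p)$.

Together (a) and (b) give $G\le Cp^{-1/2}G$. For large $p$ this forces $G=0$. ∎

**Lemma 3.2** If $V_p$ satisfies the Haar condition for all large $p$, then $R_\pm\ge2$.

*Proof* We treat $R_+$. Let $l$ be a linear functional of norm 1 on $J_+S_+$. Variation of constants gives

$$l(J_+u)=\int_I\psi\,Lu\,dx\qquad\text{whenever }Bu=0,$$

where $\psi$ solves the adjoint equation. The map $l\mapsto\psi$ is linear and injective, so $c\le\|\psi\|\le C$.

The adjoint equation is regular and of order $m$. Hence $\psi$ has at most $\nu$ zeros, for some $\nu$ independent of $l$. Also $\int_J|\psi|\ge c|J|^m$ for every short interval $J\subset I$, by Taylor's theorem.

Take the points at which $\psi$ changes sign, and add points near 1 to make $p-1$ interior points in all. A nonzero member of a $p$-dimensional Haar space which vanishes at these points changes sign at each, and has no other zeros. Normalise it, and let the added points tend to 1. A subsequence converges to $v=Lu\in V_p$ with

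$$\|v\|=1,\qquad\psi v\ge0,\qquad v=O\big((x-1)^{p-1-\nu}\big).$$

By A2 and Markov's inequality, $\|v'\|\le Cp^2$. So $|v|\ge\frac12$ on an interval of length $cp^{-2}$, and $l(J_+u)\ge cp^{-2m}$.

This holds for every $l$. By duality, for each fixed $\phi\in S_+$ there are $u_p\in U_p$ with

$$J_+u_p=J_+\phi,\qquad\|u_p\|\le Cp^{2m},\qquad Lu_p=O\big((x-1)^{p-1-\nu}\big).$$

Then $u_p-\phi$ vanishes at 1 to order $k=p+m-1-\nu$. Hence

$$u_{p+1}-u_p=(x-1)^kq_p(x),\qquad\deg q_p\le\nu+1 .$$

On $[-1,-1+1/p]$ we have $|q_p|\le Cp^{2m}2^{-p}$, so the coefficients of $q_p$ are $O(p^{2m+\nu+1}2^{-p})$. Thus $u_p$ converges locally uniformly in $|z-1|<2$. The limit has the same Taylor series at 1 as $\phi$. ∎

The two lemmas give the following answer to question (i).

**Theorem 3.1** Assume A1 and A2. If $\min(R_-,R_+)>2$, the Haar condition holds for all large $p$, so that collocation is uniquely solvable at every set of $p$ nodes in $I$. If $\min(R_-,R_+)<2$, it fails for infinitely many $p$.

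**Remark** The discs $|z\mp1|\le2$ also govern the convergence of polynomial interpolation at arbitrary nodes (Krylov, 1962). Lemma 3.2 is in the spirit of Bernstein's theorems deducing analyticity from sign conditions (Boas, 1971).

We next show that a condition such as (2.5) is needed, even for analytic data.

**Theorem 3.2** Assume A1 and A2, and let the Haar condition fail for infinitely many $p$. Then there is $f$, analytic on $I$, such that for infinitely many $p$ a best approximation to $f$ from $V_p$ on $I$ has at most $p$ extremal points and is not strongly unique.

*Proof* Consider the functions real on $I$, holomorphic inside $\Gamma$ and continuous up to $\Gamma$, with the maximum norm. The union of the $V_p$ is dense in this space, as is seen by solving $Lu=f$, $Bu=0$ and approximating $u^{(m)}$ by polynomials.

Start with $f_0=0$, and suppose that $f_k$ has been constructed. Take a large $p$ at which the Haar condition fails. There are at most $p$ nodes $x_i$, and nonzero $\lambda_i$, with $\sum\lambda_iv(x_i)=0$ on $V_p$. Choose a polynomial $e$ and $\kappa>0$ with

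$$e(x_i)=\operatorname{sign}\lambda_i,\qquad|e(x)|\le1-\kappa\prod(x-x_i)^2\quad\text{on }I.$$

Put $f_{k+1}=v+te$, with $v\in V_p$ and $t>0$. By density, if $p$ is large and $t$ small, $v$ can be chosen so that $f_{k+1}-f_k$ is as small as we please and has double zeros at all nodes used earlier.

If these differences decrease fast enough, the limit $f$ satisfies $|f-f_{k+1}|\le\frac12t\kappa\prod(x-x_i)^2$ at every stage. The extremal points of $f-v$ are then exactly the $x_i$, and $\lambda$ shows that $v$ is best.

The evaluations at the $x_i$ are linearly dependent on $V_p$, so some nonzero member of $V_p$ vanishes at them all. The norm of the residual has zero derivative in that direction, which excludes strong uniqueness. ∎

## 4. The nonlinear problem

Consider

$$N(y)\equiv F(x,y,\dots,y^{(m)})=0,\qquad By=b,\tag{4.1}$$

with $F$ real analytic, and let $L_y$ be the linearisation of $N$ at $y$. Let $y^*$ be an analytic solution which is *nonsingular*: the leading coefficient of $L_{y^*}$ has no zero on $I$, and $L_{y^*}u=0$, $Bu=0$ imply $u=0$. Trial functions $\Psi(x,P(x))$, with $P$ a polynomial and $\Psi$ analytic, are covered by regarding $P$ as the unknown, provided that the resulting problem is of this kind.

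Choose $\rho>1$ so that $y^*$ is holomorphic inside $\Gamma_{\rho^5}$, $F$ is holomorphic near the jets of $y^*$ on and inside $\Gamma_\rho$, and $L_{y^*}$ satisfies A1 and A2 with some constant $A/2$. Take $\beta=\log\rho$, and define $\eta$ and $p'$ as in Section 2. Constants now depend only on (4.1) and $y^*$.

Let $\mathcal P_p$ be the set of polynomials of degree less than $p+m$ with $By=b$. For a sufficiently small constant $c_0$, put

$$\mathcal N=\{y:\|y-y^*\|_m\le c_0/\Lambda\},\qquad E_p=\min_{y\in\mathcal P_p\cap\mathcal N}\|N(y)\|_X .$$

The Osborne–Watson algorithm, with its line search confined to $\mathcal N$, is as follows.

(1) Find $\delta^j\in U_p$ minimising $\|N(y^j)+L_{y^j}\delta^j\|_X$.

(2) Find $\gamma^j$ minimising $\|N(y^j+\gamma^j\delta^j)\|_X$ subject to $y^j+\gamma^j\delta^j\in\mathcal N$.

(3) Put $y^{j+1}=y^j+\gamma^j\delta^j$.

**Theorem 4.1** Let $y^*$ be a nonsingular solution of (4.1). Let $p$ be large, let A3 hold with $\Lambda\le e^{\eta p}$, and suppose that

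$$E_p>0,\qquad E_{p'}\le(1-e^{-\eta p})E_p .\tag{4.2}$$

(i) The minimiser $y_p$ in $\mathcal P_p\cap\mathcal N$ is unique. Its residual takes the values $\pm E_p$ alternately at $p+1$ points of $X$, and

$$\|N(y)\|_X\ge E_p+\tfrac12\rho^{-p}\|y-y_p\|_m,\qquad y\in\mathcal P_p\cap\mathcal N.\tag{4.3}$$

(ii) There are constants $c_1,C>0$, independent of $p$ and $X$, such that the algorithm converges to $y_p$ from every $y^0\in\mathcal P_p$ with $\|y^0-y^*\|_m\le c_1/\Lambda$. The errors $t_j=\|y^j-y_p\|_m$ satisfy

$$t_{j+1}\le C\min\big(\rho^pt_j^2,\ \Lambda^{1/2}t_j^{3/2}\big).\tag{4.4}$$

*Proof* Let $d_p$ be the uniform distance on $I$ from $(y^*)^{(m)}$ to the polynomials of degree less than $p$. Integrating a best approximation and correcting the boundary values gives $\bar y_p\in\mathcal P_p$ with

$$\|\bar y_p-y^*\|_m\le Cd_p\le C\rho^{-4p}.$$

Hence $E_p\le C\rho^{-4p}$. Apply (2.3) to $L_{y^*}$. If $c_0$ is small, perturbation gives

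$$\|u\|_m\le C\Lambda\|L_yu\|_X,\qquad\|y-\tilde y\|_m\le C\Lambda\|N(y)-N(\tilde y)\|_X\tag{4.5}$$

for $u\in U_{p'}$ and $y,\tilde y\in\mathcal P_{p'}\cap\mathcal N$.

(i) Let $y_p$ be any minimiser. Since $\Lambda\le\rho^{p/4}$, (4.5) gives $\|y_p-\bar y_p\|_m\le C\rho^{-3p}$, so $y_p$ is interior to $\mathcal N$. Apply Bernstein's inequality to $y_p-\bar y_p$ and to the differences $\bar y_{k+1}-\bar y_k$, $k\ge p$. This shows that $y_p\to y^*$, with $m$ derivatives, on and inside $\Gamma$. Therefore $L=L_{y_p}$ satisfies A1 and A2 with constant $A$.

Take $f=N(y_p)$ in the linear problem for this $L$. Zero is a best approximation to $f$, since any better one would give a descent direction at $y_p$. So $E_p(f)=E_p$. For a minimiser $y_{p'}$, (4.5) gives $\|y_{p'}-y_p\|_m\le C\Lambda E_p$, and Taylor's theorem gives

$$E_{p'}(f)\le E_{p'}+C\Lambda^2E_p^2\le(1-e^{-2\eta p})E_p .$$

Theorem 2.1 now yields the alternation, and

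$$\|N(y_p)+Lu\|_X\ge E_p+\rho^{-p}\|u\|_m,\qquad u\in U_p .\tag{4.6}$$

Put $t=\|y-y_p\|_m$. If $t\le c\rho^{-p}$, then (4.3) follows from (4.6) and Taylor's theorem. Otherwise it follows from $\|N(y)\|_X\ge t/(C\Lambda)-E_p$, which is a consequence of (4.5).

(ii) Let $y=y^j$ and $t=t_j$, and suppose that $\Lambda t\le2c_1$, as is true for $j=0$. Put $u=y+\delta^j-y_p$ and $t'=\|u\|_m$. Then

$$N(y)+L_y\delta^j=N(y_p)+Lu+O(t^2+tt').$$

The left side has norm at most $E_p+Ct^2$ on $X$, by comparison with the correction $y_p-y$. Hence (4.6) and (4.5) give

$$\rho^{-p}t'\le C(t^2+tt'),\qquad t'\le C\Lambda(E_p+t^2+tt').$$

Use the first inequality if $t\le c\rho^{-p}$, and the second otherwise. If $c_1$ is small, both give $t'\le t$.

Thus $\gamma=1$ is allowed in step (2), and $\|\delta^j\|_m\le2t$. It follows that $\|N(y^{j+1})\|_X\le E_p+Ct^2$. By (4.3) and (4.5),

$$t_{j+1}\le C\rho^pt^2,\qquad t_{j+1}\le C\Lambda(\rho^{-4p}+t^2).$$

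For $t\le\rho^{-2p}$ the first bound is at most $Ct^{3/2}$. For larger $t$ the second is at most $C\Lambda t^2\le C\Lambda^{1/2}t^{3/2}$. This proves (4.4). If $c_1$ is small, then $t_{j+1}\le t_j/2$, and the induction continues. ∎

**Remark** For bounded $\Lambda$, both the permitted starting error and the bound $O(\log\log(1/\tau))$ on the number of iterations needed for accuracy $\tau$ are independent of the degree.

**Corollary** Suppose that $y^*$ is not a polynomial. There are a constant $C_1$ and an infinite set $\mathcal D$ of degrees with the following property. Theorem 4.1 applies for every $p\in\mathcal D$, both to $X=I$ and to every set of $n\ge C_1p$ equispaced points spanning $I$. The set $\mathcal D$ contains all large $p$ in each of these cases:

(a) $d_p^{1/p}$ has a positive limit;

(b) $(y^*)^{(m)}$ is meromorphic inside some $\Gamma_r$ and has a pole there;

(c) the equation is linear, and its coefficients and right side are rational functions.

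*Proof* Put $\eta'=\frac13\eta\min(1,\log\rho)$, and let $\mathcal D$ consist of the large $p$ for which $d_{p'}\le e^{-2\eta'p}d_p$. Choose $C_1$ so that $\Lambda\le e^{\eta'p}$ for large $p$. We have $E_{p'}\le Cd_{p'}$, and (4.5) gives

$$d_p\le\|y_p-\bar y_{p'}\|_m+Cd_{p'}\le C\Lambda(E_p+d_{p'}).$$

So $E_p>0$ and $E_{p'}\le\frac12E_p$ for $p\in\mathcal D$.

If $\mathcal D$ were finite, iteration of $p\mapsto p'$ would give $d_p\ge c\exp(-2\eta'p/\eta)$ along a sequence. This contradicts $d_p\le C\rho^{-4p}$.

In case (a) the limit is at most $\rho^{-4}$, so $\lim(d_{p'}/d_p)^{1/p}\le\rho^{-4\eta}<e^{-2\eta'}$.

In case (b), let $\Gamma_\sigma$ be the smallest ellipse through a pole $\zeta$. Write $(y^*)^{(m)}=g/q$, where $q$ is a polynomial, $g$ is holomorphic on and inside $\Gamma_{\sigma'}$ for some $\sigma'>\sigma$, and $q(\zeta)=0\ne g(\zeta)$. Let $g_p$ and $P$ be the best approximations to $g$ and $g/q$ of degree less than $p$. Then $g_p(\zeta)\to g(\zeta)$, and

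$$|g_p(\zeta)|=|(g_p-qP)(\zeta)|\le C\sigma^p\big((\sigma')^{-p}+d_p\big).$$

Hence $d_p\ge c\sigma^{-p}$ for large $p$, and (a) holds with limit $1/\sigma$.

In case (c), $N(\bar y_p)=L(\bar y_p-y^*)$ is a polynomial of degree $p+O(1)$ divided by a fixed polynomial. It is therefore $O(\rho^pd_p)$ inside $\Gamma$. By Gronwall's inequality, so is $(\bar y_p-y^*)^{(m)}$. Thus $d_{p'}\le C\rho^{-\eta p}d_p$. ∎

## 5. Application to the Blasius equation

Take the equation and interval used by Osborne and Watson, in the initial value form

$$y'''+yy''=0\quad(0\le x\le5),\qquad y(0)=y'(0)=0,\quad y''(0)=\alpha=0.4696\ldots\tag{5.1}$$

Let the trial function be $\Psi(x,P(x))$, with $\Psi$ analytic. Suppose that $y=\Psi(x,P^*)$ for an analytic $P^*$, and that $\chi=\partial\Psi/\partial P$ has no zero along $P^*$. We fix $P(0)$, $P'(0)$ and $P''(0)$ at their exact values.

This includes ordinary polynomials. It also includes the form

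$$\Psi=x-b+bP^{-r},\qquad b=\lim_{x\to\infty}(x-y),$$

which Osborne and Watson took from Mason (1965), because $y-x+b>0$. Their computations left the linear and quadratic coefficients of $P$ free, and we do not treat that variant.

**Theorem 5.1** For every such trial form, the Haar condition on $[0,5]$ for the linearisation at $P^*$ fails for infinitely many degrees. Nevertheless, there are infinitely many $p$ for which the conclusions of Theorem 4.1 hold, both on the interval and on $n\ge C_1p$ equispaced points.

*Proof* An initial value problem is nonsingular, so the corollary to Theorem 4.1 gives the second statement if $P^*$ is not a polynomial. If it is one, then $E_p=0$ for large $p$, the alternation is trivial, and (4.6) follows directly from (4.5); the rest of the proof of Theorem 4.1 is unchanged.

For the first statement, the translation and scaling symmetries show that $y'/\chi$ and $(xy'+y)/\chi$ solve the linearised equation. Suppose that the Haar condition holds for all large degrees. By Lemma 3.2, both functions are holomorphic in $D=\{z:|z-5|<5\}$. Then $y'/y$ is meromorphic in $D$, and so is $y=-y'''/y''$.

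At a pole $\zeta$, the equation forces the leading term $3/(z-\zeta)$. A next nonzero term $a(z-\zeta)^{k-1}$, $k\ge1$, would require $k(k-1)(k-2)+6=0$, which is impossible. Since $y$ is not $3/(z-\zeta)$, it is holomorphic in $D$.

Now $w(t)=y(-t)$ satisfies $w'''=ww''$, and its Taylor series has positive coefficients in the powers $t^{3k+2}$. Let $R$ be its radius of convergence. If $R>3$, then $\alpha\ge0.4$ gives

$$w(3)\ge1.8,\qquad w'(3)\ge1.2,\qquad w''(3)\ge0.4e^{1.8}.$$

These numbers exceed the corresponding values for the exact solution $3/(4.7-t)$. By comparison, $R\le4.7$.

By Pringsheim's theorem and the threefold symmetry, $y$ is singular at $Re^{i\pi/3}$. But $|Re^{i\pi/3}-5|^2=25-R(5-R)<25$, so this point lies in $D$. This is a contradiction. ∎

## 6. Conclusion

For an analytic two-point problem, the Haar condition at large degrees is decided by complex singularities within one interval length of the end points. It fails infinitely often for as simple a problem as (5.1). The Osborne–Watson algorithm needs much less. It is enough that the $\lambda$-vectors alternate on references near the Chebyshev distribution, and an optimal reference of this kind exists unless the optimal residual stagnates.

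Two questions remain open here. The case $\min(R_-,R_+)=2$ is not decided by Theorem 3.1. Also, for the Blasius equation we have excluded stagnation for infinitely many degrees, but not for all large degrees.
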